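# A Short Proof of the Machida–Fukushima–Ibaraki Theorem on Multisplitting for Symmetric Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multisplitting method of Machida, Fukushima and Ibaraki treats a symmetric linear complementarity problem (LCP) by solving one subproblem for each of several regular Q-splittings. It combines the results into a nonnegative point whose quadratic objective value is no larger than the worst of theirs. The main theorem on the method assumes that the objective is bounded below on the nonnegative orthant and that its linear part is positive at every nonzero solution of the homogeneous LCP. It concludes that the iterates are bounded and that all their accumulation points are solutions.

We give a short, self-contained proof under the same hypotheses. One completion of the square eliminates the subproblem solutions from the analysis. The resulting inequality keeps the iterates in a bounded level set. It also shows that each accumulation point minimizes a function whose optimality conditions at that point are the LCP itself.

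**Keywords:** Linear complementarity problem, regular splitting, multisplitting, proximal inequality.

**Abbreviated Title:** A short proof for multisplitting

## 1 Introduction

Fix a symmetric matrix $M \in R^{n\times n}$ and a vector $q \in R^n$. The linear complementarity problem LCP$(q,M)$ asks for a vector $z$ with

$$z \ge 0, \quad Mz+q \ge 0, \quad z^T(Mz+q)=0. \tag{1.1}$$

Here $Mz+q$ is the gradient of the possibly nonconvex function

$$f(z)=\tfrac12 z^TMz+q^Tz. \tag{1.2}$$

We need only one fact from optimization. If $z$ minimizes a differentiable function $g$ over the nonnegative orthant, then

$$z \ge 0, \quad \nabla g(z) \ge 0, \quad z^T\nabla g(z)=0. \tag{1.3}$$

Indeed, every coordinate of $z$ can be increased, and every positive coordinate can also be decreased, without leaving the orthant.

The use of $f$ to analyze iterative methods for (1.1) is classical; see Mangasarian [6] and Cottle, Pang and Stone [2, Section 5.3]. Machida, Fukushima and Ibaraki [4] adapted to (1.1) the multisplitting method that O'Leary and White [8] had introduced for linear equations. Later asynchronous variants are surveyed in [1]. The main result of [4], restated as Theorem 3.1 below, gives conditions on $M$, $q$, the splittings and the weights under which the iterates are bounded and accumulate only at solutions.

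The proof in [4] follows the subproblem solutions. Starting from a descent lemma in [2], it passes to a subsequence on which one fixed splitting is the worst, and shows that the steps of that splitting tend to zero. It then takes limits in the subproblem twice: once at an accumulation point and once, after rescaling, at infinity. Another known route to the assertion about accumulation points combines two estimates, a descent estimate and a bound on a residual by the step length. For a single splitting, see Luo and Tseng [3] and Yuan, Zheng and Ghanem [9, Theorem 1].

Our proof uses a single estimate on the iterates,

$$f(z(t+1)) \le f(x)+L\|x-z(t)\|^2 \quad \text{for all } x\ge0. \tag{1.4}$$

Its right-hand side is the same for every splitting and contains no subproblem solution. Hence there is no need to select a splitting, to show that steps tend to zero, to estimate a residual, or to take a limit in a subproblem. Boundedness reduces to a property of $f$ alone. No result of [2] or [4] is used.

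The ingredients have precedents. Inequalities of the form (1.4) are known for proximal gradient and surrogate minimization methods, where Nesterov [7] and Mairal [5, Lemma 2.1] use them to obtain rates for convex problems. In those methods the new point minimizes a model of $f$, whereas a nonsymmetric splitting such as SOR is not defined by such a minimization. The expansion that opens our proof of Lemma 2.1 underlies [2, Lemma 5.3.2], and it appears with a free comparison point in [9, Lemma 1] for an SOR-type splitting of a positive semidefinite matrix. Lemma 3.1 is a standard recession argument, essentially that of [6] for copositive plus matrices. Passing to the limit in a proximal inequality is familiar from proximal point methods. Our contribution is to observe that regular splittings yield (1.4) without convexity of $f$ or symmetry of the splitting, and that (1.4) can replace the whole analysis of the subproblems.

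Section 2 treats one splitting step, and Section 3 proves the theorem. Section 4, which is not part of that proof, draws a rate estimate from (1.4) when $M$ is also positive semidefinite. Section 5 contains closing remarks.

## 2 A Splitting Step for the Symmetric LCP

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A *splitting* of $M$ is a pair $(B,C)$ of matrices, not necessarily symmetric, with $B+C=M$. It is a *Q-splitting* if LCP$(p,B)$ is solvable for every $p\in R^n$. It is *regular* if $B-C$ is positive definite, that is, if for some $\mu>0$,

$$u^T(B-C)u \ge \mu\|u\|^2 \quad \text{for all } u\in R^n. \tag{2.1}$$

A splitting step moves from a point $z$ to any solution of LCP$(Cz+q,B)$. The next lemma compares the outcome with an arbitrary nonnegative vector.

**Lemma 2.1** *Let $(B,C)$ be a splitting of $M$ satisfying (2.1), and let $y$ solve* LCP$(Cz+q,B)$*. Then*

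$$f(y) \le f(x)+\frac{\|C\|^2}{2\mu}\,\|x-z\|^2 \quad \text{for all } x \ge 0.$$

**Proof.** Put $u=x-y$ and $v=By+Cz+q$. Since $x\ge0$, $v\ge0$ and $y^Tv=0$, we have $u^Tv\ge0$. Expanding $f$ about $y$ and substituting $My+q=v+C(x-z)-Cu$ gives

$$
\begin{aligned}
f(x)-f(y) &= u^T(My+q)+\tfrac12u^T(B+C)u\\
&= u^Tv+u^TC(x-z)+\tfrac12u^T(B-C)u\\
&\ge -\|C\|\,\|x-z\|\,\|u\|+\frac{\mu}{2}\|u\|^2\\
&\ge -\frac{\|C\|^2}{2\mu}\,\|x-z\|^2,
\end{aligned}
$$

where the last step completes the square in $\|u\|$. □

## 3 The Multisplitting Method for the Symmetric LCP

We first recall the setting of [4].

**Definition 3.1** *A* multisplitting *of $M$ consists of regular Q-splittings $(B_k,C_k)$, $k=1,\dots,K$, together with diagonal matrices $E_1(t),\dots,E_K(t)$ that sum to $I$ for each $t=0,1,\dots$.*

The weights $E_k(t)$ may have negative entries and need not be bounded in $t$.

**Algorithm 3.1** [4] **(Multisplitting method)**

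**Step 1.** Start at $t=0$ from any $z(0)\ge0$.

**Step 2.** For $k=1,\dots,K$, compute any solution $y_k(t)$ of LCP$(C_kz(t)+q,B_k)$.

**Step 3.** Terminate if one of the $y_k(t)$ equals $z(t)$. If none does, put $z(t+1)=\sum_{k=1}^K E_k(t)y_k(t)$, increase $t$ by one, and repeat from Step 2.

On termination $z(t)$ solves (1.1), because $B_k+C_k=M$. We therefore consider infinite runs. As in [4], the weights are subject to the following requirement.

**Assumption 3.1** *For every $t$, the weights are such that*

$$z(t+1)\ge0 \quad\text{and}\quad f(z(t+1))\le\max_{1\le k\le K}f(y_k(t)).$$

The hypotheses on $M$ and $q$ enter only through the next lemma, which does not involve the algorithm.

**Lemma 3.1** *Assume that*

(a) *$\inf_{x\ge0}f(x)>-\infty$;*

(b) *$q^Td>0$ for every nonzero $d\ge0$ with $Md\ge0$ and $d^TMd=0$.*

*Then the level set $\{x\ge0 : f(x)\le c\}$ is bounded for every $c \in R$.*

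**Proof.** For $x\ge0$ we have $x^TMx\ge0$, since otherwise $f(sx)\to-\infty$ as $s\to\infty$, contrary to (a). If the level set is unbounded, it contains points $x_i$ with $\|x_i\|\to\infty$ such that $x_i/\|x_i\|$ converges to a unit vector $d\ge0$. These points satisfy

$$q^Tx_i\le f(x_i)\le c.$$

Dividing by $\|x_i\|$ and taking limits gives $q^Td\le0$. Dividing by $\|x_i\|^2$ instead gives $d^TMd=0$. Thus $d$ minimizes $\frac12x^TMx$ over $x\ge0$, so $Md\ge0$ by (1.3). This contradicts (b). □

We can now prove the main theorem of [4].

**Theorem 3.1** [4, Theorem 3.1] *Let $M$ be symmetric, and assume (a) and (b) of Lemma 3.1. Let $\{z(t)\}$ be produced by Algorithm 3.1 from a multisplitting that satisfies Assumption 3.1. Then $\{z(t)\}$ is bounded, and each of its accumulation points solves* LCP$(q,M)$.

**Proof.** Let $\mu_k$ be a constant as in (2.1) for $(B_k,C_k)$, and put $L=\max_k\|C_k\|^2/(2\mu_k)$. Assumption 3.1 and Lemma 2.1 give

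$$f(z(t+1))\le f(x)+L\|x-z(t)\|^2 \quad\text{for all } x\ge0. \tag{3.1}$$

The choice $x=z(t)$ shows that $f(z(t))$ is nonincreasing. Hence $\{z(t)\}$ is bounded, by Lemma 3.1.

Let $z(t_i)\to\tilde z$ along a subsequence. Then $\tilde z\ge0$, and by monotonicity the whole sequence $f(z(t))$ tends to $f(\tilde z)$. Taking limits in (3.1) along $t=t_i$, with $x$ fixed, we get

$$f(\tilde z)\le f(x)+L\|x-\tilde z\|^2 \quad\text{for all } x\ge0.$$

Thus $\tilde z$ minimizes $g(x)=f(x)+L\|x-\tilde z\|^2$ over $x\ge0$. Since $\nabla g(\tilde z)=M\tilde z+q$, the conditions (1.3) say that $\tilde z$ solves LCP$(q,M)$. □

The second paragraph of the proof uses neither (a) nor (b), so it also proves [4, Lemma 3.2]. The case $K=1$ is the classical theorem for a single regular Q-splitting [2, Theorem 5.3.3 and Lemma 5.3.4].

## 4 An Application

Inequality (3.1) also carries quantitative information. In the convex case, the standard argument of Nesterov [7] (see also [5, Proposition 2.2]) turns it into a rate that is uniform over all weights satisfying Assumption 3.1.

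**Corollary 4.1** *In addition to the hypotheses of Theorem 3.1, let $M$ be positive semidefinite. Let $L$ be as in (3.1), and let $\rho$ be the diameter of $S=\{x\ge0 : f(x)\le f(z(0))\}$. Then*

$$f(z(t))-\min_{x\ge0}f(x)\le\frac{4L\rho^2}{t+1} \quad\text{for all } t\ge1.$$

**Proof.** The set $S$ contains all iterates. It is compact by Lemma 3.1, so it also contains a minimizer $z^*$ of $f$ over the orthant. Put $\delta_t=f(z(t))-f(z^*)$. For $0\le s\le1$, take $x=(1-s)z(t)+sz^*$ in (3.1). By convexity,

$$\delta_{t+1}\le(1-s)\delta_t+L\rho^2s^2.$$

Choosing $s=2/(t+2)$ and multiplying by $(t+1)(t+2)$ yields

$$(t+1)(t+2)\delta_{t+1}\le t(t+1)\delta_t+4L\rho^2.$$

Summation gives $t(t+1)\delta_t\le4L\rho^2t$. □

## 5 Conclusion

The theorem of Machida, Fukushima and Ibaraki follows, under its original hypotheses, from one completion of the square, one compactness argument and the optimality conditions (1.3). The Q-property serves only to make the subproblems solvable, and the weights matter only through Assumption 3.1. Under (a) and (b), the same proof applies to every nonnegative sequence satisfying (3.1) for some fixed $L$, however it is generated.

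## References

[1] Z.-Z. Bai and D. J. Evans, Matrix multisplitting methods with applications to linear complementarity problems: Parallel asynchronous methods, *International Journal of Computer Mathematics* **79** (2002) 205-232.

[2] R. W. Cottle, J. S. Pang and R. E. Stone, *The Linear Complementarity Problem* (Academic Press, San Diego, 1992).

[3] Z.-Q. Luo and P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM Journal on Optimization* **2** (1992) 43-54.

[4] N. Machida, M. Fukushima and T. Ibaraki, A multisplitting method for symmetric linear complementarity problems, *Journal of Computational and Applied Mathematics* **62** (1995) 217-227. Statement numbers refer to the manuscript of February 26, 1994.

[5] J. Mairal, Optimization with first-order surrogate functions, *Proceedings of the 30th International Conference on Machine Learning* (2013); arXiv:1305.3120.

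[6] O. L. Mangasarian, Solution of symmetric linear complementarity problems by iterative methods, *Journal of Optimization Theory and Applications* **22** (1977) 465-485.

[7] Yu. Nesterov, Gradient methods for minimizing composite functions, *Mathematical Programming* **140** (2013) 125-161.

[8] D. P. O'Leary and R. E. White, Multi-splittings of matrices and parallel solution of linear systems, *SIAM Journal on Algebraic and Discrete Methods* **6** (1985) 630-640.

[9] G. Yuan, W.-S. Zheng and B. Ghanem, A matrix splitting method for composite function minimization, arXiv:1612.02317 (2016).
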